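\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}

\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde O}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mG}{\boldsymbol{\Gamma}}
\newcommand{\hH}{\widehat{\mathbf{H}}}
\newcommand{\rt}{\mathrm{rt}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
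\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Order-Optimal Regression from Distributed, Streaming Data at a Communications Rate Nearly Independent of Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by very large networks of devices with short data streams, we ask how slowly nodes can communicate and still learn as well as a single machine holding all of their data. Each of $m$ nodes receives $T$ samples, a message has the size of one model vector, and the target is the centralized excess risk $O(1/\sqrt{mT})$. Existing methods need a number of communications rounds that grows polynomially in $m$, so links slower than the streams can serve only networks of size polynomial in $T$. We show that this restriction is not inherent for least squares, logistic regression, and related problems, in any dimension and for any distribution of bounded features. Our main contributions are two mirror descent algorithms whose guarantees, up to logarithmic factors, are as follows. ($i$) The first runs on any connected graph and needs $1+(m/T)^{1/8}$ network-wide sums. This is the square root of the count for accelerated variance reduction, which is optimal among span-based methods when $T\ge m^{1/5}$. ($ii$) The second uses the network to multiply matrices, and on expanders it needs only polylogarithmically many rounds when $T$ is polynomially smaller than $m^{4/\omega-1}$, where $\omega$ is the matrix multiplication exponent. Together they show that, on expanders, $T^{-0.97}$ communications rounds per sample suffice, with only polylogarithmic dependence on $m$, while $T^{-1}$ is necessary. The two exponents coincide if $\omega=2$.
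\end{abstract}

\section{Introduction}
Many learning tasks take the form of a stochastic optimization problem
\begin{equation}\label{eqn:so}
\min_{\vx\in X}\psi(\vx),\qquad \psi(\vx)\triangleq E_\xi[\phi(\vx,\xi)],
\end{equation}
in which the model $\vx\in X\subset\mathbb{R}^n$ must be chosen using only independent samples of $\xi$. A single machine that sees $N$ samples can solve a convex problem of this kind to accuracy $O(1/\sqrt N)$ by stochastic approximation mirror descent (SAMD)~\cite{Lan}.

In networks of sensors and other small devices, the samples are scattered. Each of $m$ nodes observes a stream of length $T$, and the links complete only $\rho$ rounds of message passing per arriving sample. Nokleby and Bajwa~\cite{NB} asked how small the \emph{communications ratio} $\rho$ can be if every node is to reach the centralized accuracy $O(1/\sqrt{mT})$. For smooth problems on expander graphs, their accelerated method AD-SAMD succeeds when, up to logarithms,
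\begin{equation}\label{eqn:nb}
\rho=\Omega\big(m^{1/4}T^{-3/4}\big)\quad\text{and}\quad T=\Omega\big(m^{1/3}\big).
\end{equation}
Under these conditions, adding nodes forces every link to become faster, and eventually the guarantee is lost altogether. This is unfortunate, because nodes with short streams in large networks have the most to gain from collaboration.

The goal of this paper is to find out whether network size really has such a price. For regression problems, including the logistic regression used as the test case in~\cite{NB}, we prove that its price is at most polylogarithmic.

\subsection{Relationship to Prior Work}
Distributed mini-batching~\cite{Dekel} with acceleration~\cite{Lan,Cotter} uses $(mT)^{1/4}$ averaging steps, which is the origin of \eqref{eqn:nb}. Kluger et al.~\cite{Kluger} recently gave a decentralized version that is nearly optimal among linear-span methods. For general smooth objectives and one gradient query per sample, the condition $T=\Omega(m^{1/3})$ is necessary, and the minimax rate under intermittent communication is known~\cite{Graph,WBSS}.

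A second line of work, with the goals set out in~\cite{ShamirSrebro}, lets nodes reuse their samples. Preconditioning with one node's data leads to about $m^{1/4}$ averaging steps for regression~\cite{DANE,DiSCO}; see~\cite{SPAG,Sokolov} for other losses. The accelerated variance-reduced method of Lee et al.~\cite{Lee} needs about $1+(m/T)^{1/4}$. For least squares with bounded features, the classical analysis of conjugate gradients~\cite{Axelsson} gives about $(mT)^{1/6}$ in exact arithmetic, which is better when $T<m^{1/5}$. These are the best dimension-free bounds we know of for networks of bounded degree. The multi-round lower bounds in~\cite{AS,Lee} assume that nodes stay in the span of vectors generated from their gradients.

Our algorithms leave that span, and they draw on several known ideas. About $\sqrt N$ samples suffice to precondition a regression problem with $N$ samples~\cite{Falkon}, and averages of local inverses appear in~\cite{Giant}. Our outer loop is a standard use of relative smoothness~\cite{Lu} with growing mini-batches~\cite{Frostig}. The first algorithm follows the baby-step giant-step pattern familiar from polynomial evaluation~\cite{PS} and distributed random walks~\cite{DasSarma}, and it combines scales additively as multilevel preconditioners do~\cite{BPX}. Its new ingredient is a way to assemble one preconditioner from solutions of many \emph{different} sampled linear systems. The second algorithm uses known schemes for distributed matrix multiplication~\cite{McColl,Censor}, whose consequences for linear algebra in the congested clique were developed in~\cite{LeGall}. The observation that fast circuits obstruct distributed lower bounds is due to Drucker et al.~\cite{Drucker}.

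\subsection{Our Contributions}
We present two algorithms, \emph{tabulated} SAMD (T-SAMD) and \emph{matrix-multiplication} SAMD (M-SAMD). Both run logarithmically many mini-batch rounds of mirror descent in a geometry learned from the data. They differ in how the network prepares to evaluate the prox mapping.

T-SAMD attains the centralized rate in $\tO(D(1+(m/T)^{1/8}))$ rounds on any graph of diameter $D$ (Theorem~\ref{thm:t}). It communicates only by broadcasting and adding vectors. On graphs of polylogarithmic diameter, it beats the lower bound for span-based methods by a polynomial factor whenever $T=m^\tau$ with $0<\tau<1$.

M-SAMD needs $\tO(1+(\sqrt{mT}/m^{2/w})^{1/3})$ rounds on expanders, for any $w>\omega$ (Theorem~\ref{thm:m}). The better of the two algorithms succeeds with
\begin{equation*}
\rho=\tO\big(T^{-1+\frac{w-2}{16-w}}\big)
\end{equation*}
(Corollary~\ref{cor:main}). Schoolbook multiplication already gives $\rho=\tO(T^{-12/13})$. Thus a vanishing communications ratio can serve $\exp(T^{c})$ nodes, for a constant $c>0$. The corresponding limit is about $T^3$ nodes in \eqref{eqn:nb}, and $T^5$ for any span-based method.

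These results determine the optimal ratio up to logarithms when $T\ge m$ or $T\le m^{4/w-1}$. In between, our bounds leave a gap of at most $T^{0.03}$, which we do not close.

\subsection{Notation and Organization}
Vectors and matrices are set in bold. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, $\norm{\vx}_\mB^2\triangleq\vx^T\mB\vx$, and $\preceq$ is the semidefinite order. Throughout,
\begin{equation*}
N\triangleq mT,\qquad \epsilon\triangleq N^{-1/2},\qquad \ell\triangleq\log(nN).
\end{equation*}
Constants in $O(\cdot)$ may depend on the parameters $\mu,L,\sigma,w$ defined below and on the spectral gap of an expander family, but never on $m,T,n$ or the data distribution. The notation $\tO(\cdot)$ also hides a fixed power of $\ell$.

Section~\ref{sect:setting} states the problem. Sections~\ref{sect:t} and~\ref{sect:m} develop T-SAMD and M-SAMD, Section~\ref{sect:example} works out the logistic regression example, and Section~\ref{sect:conclusion} concludes. The appendix contains the proofs.

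\section{Problem Formulation}\label{sect:setting}
Let $X$ be the unit ball of $\mathbb{R}^n$. Each sample $\xi$ includes a feature vector $\va$ with $\norm{\va}\le1$. We write
\begin{equation*}
\mH\triangleq E[\va\va^T],\qquad \mH_\nu\triangleq\mH+\nu\mI .
\end{equation*}
The matrix $\mH$ is unknown and may be singular or arbitrarily ill conditioned. We assume that it describes the curvature of $\psi$: for known constants $0<\mu\le1\le L$ and all $\vx,\vy\in X$,
\begin{multline}\label{eqn:curv}
\tfrac\mu2\norm{\vy-\vx}_\mH^2\le\psi(\vy)-\psi(\vx)-\ip{\nabla\psi(\vx)}{\vy-\vx}\\ \le\tfrac L2\norm{\vy-\vx}_\mH^2 .
\end{multline}
From a sample, a node can compute a stochastic gradient $G(\vx,\xi)$ with $E[G(\vx,\xi)]=\nabla\psi(\vx)$ and $\norm{G(\vx,\xi)}\le\sigma$, where $\sigma$ is known. We write $\psi^*$ for the minimum in \eqref{eqn:so}.

Condition \eqref{eqn:curv} holds for every loss $\varphi(\ip{\va}{\vx},y)$ whose second derivative in its first argument lies in $[\mu,L]$ on $[-1,1]$. This covers least squares and logistic regression, with no model for the bounded labels $y$. It also holds for the non-smooth loss of quantile regression, provided the density of $y$ given $\va$ lies in $[\mu,L]$ on $[-1,1]$. It does not make $\psi$ strongly convex.

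\subsection{Distributed Learning over Rate-Limited Links}
The nodes form a connected undirected graph $\mathcal G$ of diameter $D$. The graph and the horizon $T$ are known in advance. In each of $T$ data-acquisition rounds, every node receives an independent sample. In each communications round, every node may send one message to each neighbor, and there are $\rho$ communications rounds per data-acquisition round. Nodes may store samples, and we report how many they do store.

In~\cite{NB} a message is a vector in $\mathbb{R}^n$. To rule out hiding data in the digits of real numbers, we limit a message to $n$ words of $\lceil\ell\rceil$ bits. Our algorithms use fixed-point numbers of $O(\ell^2)$ bits, so a vector crosses a link in $\tO(1)$ rounds. We call an error \emph{negligible} if it can be made smaller than $(nN)^{-C}$, for any desired constant $C$, by adjusting constants in the precision and iteration counts.

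We fix a root node and a breadth-first spanning tree. In a \emph{network sum}, the root broadcasts a vector, each node computes a vector in response, and the responses are added on their way up the tree. This takes $\tO(D)$ rounds and has negligible error.

We assume that $T\ge C_0\ell^2$ for a large constant $C_0$. Some logarithmic condition of this kind is unavoidable when $\rho\le1$, since a graph of bounded degree has $D=\Omega(\log m)$.

\subsection{Problem Statement}
Following~\cite{NB}, we call an algorithm \emph{order-optimal} if every node outputs a point $\hat\vx\in X$ with
\begin{equation}\label{eqn:goal}
E[\psi(\hat\vx)]-\psi^*=O\big(1/\sqrt{mT}\big).
\end{equation}
This is the best dimension-free rate. Indeed, for least squares in our setting, any estimator using $N'$ samples has worst-case excess risk $\Omega(\min\{n/N',1/\sqrt{N'}\})$~\cite{ShamirLS}. When $n\ge\sqrt N$, each node must therefore hear from $\Omega(m)$ others. On large graphs of bounded degree, this forces
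\begin{equation}\label{eqn:trivial}
\rho=\Omega(\log(m)/T).
\end{equation}
We want to know how closely \eqref{eqn:trivial} can be approached.

Conventional methods cannot come close. Call an algorithm \emph{support-respecting} if a coordinate can be nonzero in a vector formed by a node only after it has been nonzero in a message to that node, or in the gradient of one of its sample losses at a vector it formed earlier. Any number of local steps is allowed. Methods that start at zero and stay in the span of their gradients are of this type. The following benchmark adapts the chain constructions of~\cite{AS,Lee,WBSS} to our problem class.

\begin{proposition}\label{prop:span}
On any graph, a support-respecting algorithm that is order-optimal for least squares and uses $R$ communications rounds has
\begin{equation*}
R+1=\Omega\left(\frac{\min\{(m/T)^{1/4},(mT)^{1/6}\}}{\log N}\right).
\end{equation*}
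In particular, $\rho\le1$ requires $m=\tO(T^5)$.
\end{proposition}

\section{Tabulated Stochastic Approximation\\Mirror Descent}\label{sect:t}
In this section we first reduce order-optimal learning to the construction of a preconditioner. We then give a construction that works on any graph.

\subsection{Mirror Descent Preliminaries}
We need one probabilistic fact and one numerical fact. Both are standard.

\begin{lemma}\label{lem:conc}
Let $C_1=16$, $\nu>0$ and $k\ge\ell/\nu$. Let $\va_1,\dots,\va_k$ be independent features, and let $\mQ_1,\dots,\mQ_k$ be fixed matrices of norm at most $2$. With probability at least $1-N^{-5}$,
\begin{equation*}
\Big\|\frac1k\sum_{j=1}^k\mQ_j\mH_\nu^{-1/2}(\va_j\va_j^T-\mH)\mH_\nu^{-1/2}\Big\|\le C_1\sqrt{\frac{\ell}{k\nu}} .
\end{equation*}
In particular, if $k\ge C_2\ell/\nu$ with $C_2\triangleq4C_1^2$, then with the same probability the sample matrix $\hH=\frac1k\sum_j\va_j\va_j^T$ satisfies
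\begin{equation}\label{eqn:sandwich}
\tfrac12\mH_{\nu'}\preceq\hH+\nu'\mI\preceq\tfrac32\mH_{\nu'}\quad\text{for all }\nu'\ge\nu .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:solve}
Let $\mB$ and $\mP$ be symmetric with eigenvalues in $[N^{-O(1)},N^{O(1)}]$. Suppose the eigenvalues of $\mP\mB$ lie in a known interval whose endpoints have ratio $K\le N^{O(1)}$. For $\norm{\vc}=O(1)$, one can compute $\mB^{-1}\vc$ to negligible error with $O(\sqrt K\ell)$ multiplications of vectors by $\mB$ and $\mP$, each carried out to negligible error.
\end{lemma}

Let $T_0\triangleq\lfloor T/4\rfloor$. The first $T_0+1$ samples at each node are reserved for learning the geometry. Among them, each node keeps its first $\lceil C_2\ell/(m\epsilon)\rceil\le T_0$ features. Let $\hH$ be the sample matrix of all these features and put $\mM\triangleq\hH+\epsilon\mI$. We run mirror descent with the distance-generating function $\frac12\norm{\vx}_\mM^2$, as shown in Algorithm~\ref{alg:md}. Its parameters are
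\begin{gather*}
\beta\triangleq\frac{\mu}{8L},\qquad S\triangleq\Big\lceil\frac{\log N}{\beta}\Big\rceil,\\
b_s\triangleq\Big\lceil\frac{\beta T}{16}\Big(1-\frac\beta2\Big)^{S-s}\Big\rceil .
\end{gather*}
Samples that arrive while the nodes are communicating are dropped.

\begin{algorithm}[t]
\caption{Mirror descent in a learned geometry}\label{alg:md}
\begin{algorithmic}[1]
\State $\vx(1)\gets\mathbf 0$
\For{$s=1:S$}
\State Each node averages $G(\vx(s),\xi)$ over $b_s$ new samples
\State $\vh(s)\gets\epsilon\vx(s)+{}$mean of these $m$ averages
\State $q_s(\vx)\triangleq\ip{\vh(s)}{\vx-\vx(s)}+2L\norm{\vx-\vx(s)}_\mM^2$
\State Find $\vx(s+1)\in X$ minimizing $q_s$ to within $1/N$
\State Broadcast $\vx(s+1)$
\EndFor
\State \Return $\vx(S+1)$
\end{algorithmic}
\end{algorithm}

No node knows $\mM$. Multiplying a vector by $\mM$ costs one network sum, but the prox mapping in line~6 requires solving linear systems whose condition number can be of order $1/\epsilon$.

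For $\epsilon\le\nu_*\le1$, define a \emph{preconditioner of level $\nu_*$} to be a family of symmetric matrices $\mP_\nu$, $\nu_*\le\nu\le1$, such that
\begin{equation}\label{eqn:precond}
\tfrac14\mH_\nu^{-1}\preceq\mP_\nu\preceq12\mH_\nu^{-1},
\end{equation}
and such that any $\mP_\nu$ can be applied to a vector at the root, to negligible error, with $O(\ell)$ network sums.

\begin{lemma}\label{lem:outer}
Suppose that, using $R_0$ rounds and the reserved samples, the network builds a preconditioner of level $\nu_*$ with probability at least $1-N^{-2}$. Then Algorithm~\ref{alg:md} is order-optimal, and the total number of communications rounds is
\begin{equation*}
R=R_0+\tO\big(D\sqrt{\nu_*/\epsilon}\big).
\end{equation*}
The whole computation ends within the $T$ data-acquisition rounds if $\rho\ge4R/T$.
\end{lemma}

\subsection{Description of T-SAMD}
In T-SAMD every node stores $T_0$ features. Let $\hH_0$ be the sample matrix of the root. By Lemma~\ref{lem:conc}, the matrices $(\hH_0+\nu\mI)^{-1}$ satisfy \eqref{eqn:precond} down to
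\begin{equation*}
\nu_0\triangleq C_2\ell/T_0 .
\end{equation*}
Using this level in Lemma~\ref{lem:outer} recovers the known bound $(m/T)^{1/4}$. To go lower, we use the fact that the network holds about $\sqrt N$ disjoint sets of $\sqrt N$ features. Each set can solve a linear system with its own right-hand side, all at the same time. The solutions then serve as a table of the inverse.

Let $\nu_l\triangleq2^{-l}\nu_0$ and $C_3\triangleq1536C_1^2$. Let $J$ be the largest positive integer such that
\begin{equation}\label{eqn:J}
\nu_J^2\ge C_3\ell\nu_0\epsilon .
\end{equation}
If there is none, set $J=0$; no table is needed in that case. If $J\ge1$, then \eqref{eqn:J} implies $m\ge T$.

List the nodes in depth-first order on the spanning tree. Cut the list into $k=\lfloor m/g\rfloor$ consecutive groups of $g=\lceil\sqrt{m/T}\rceil$ nodes, ignoring any remainder. Let $\hH_j$ be the sample matrix of the features stored in group $j$. The first node of the group is its \emph{leader}, and $\va_j$ denotes the leader's $(T_0+1)$st feature. For $1\le l\le J$, group $j$ computes
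\begin{equation}\label{eqn:table}
\vu_{j,l}\triangleq(\hH_j+\nu_l\mI)^{-1}\va_j
\end{equation}
and leaves the result with its leader. These vectors define the matrices $\mF_0\triangleq\mI$ and
\begin{align}
\mF_l&\triangleq\mI-\frac1k\sum_{j=1}^k\va_j\vu_{j,l}^T,\label{eqn:F}\\
\mP^{(p)}&\triangleq\sum_{l=0}^p2^l\,\mF_l^T(\hH_0+\nu_0\mI)^{-1}\mF_l .\label{eqn:P}
\end{align}
They are never formed explicitly. Multiplication by $\mF_l$ or $\mF_l^T$ is one network sum, to which each leader contributes one term. Algorithm~\ref{alg:t} collects the steps.

\begin{algorithm}[t]
\caption{Tabulated SAMD (T-SAMD)}\label{alg:t}
\begin{algorithmic}[1]
\State Each node stores $T_0$ features; leader $j$ also stores $\va_j$
\For{$l=1:J$, all groups $j$ in parallel}
\State Compute $\vu_{j,l}$, preconditioning with the leader's data
\EndFor
\State For $\nu>\nu_0$, let $\mP_\nu=(\hH_0+\nu\mI)^{-1}$
\State For $\nu_J\le\nu\le\nu_0$, let $\mP_\nu=\mP^{(p)}$ with $\nu_p\le\nu<2\nu_p$
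\State Run Algorithm~\ref{alg:md} with $\nu_*=\max\{\nu_J,\epsilon\}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
The matrix $\mF_l$ is a noisy estimate of $\mI-\mH\mH_{\nu_l}^{-1}=\nu_l\mH_{\nu_l}^{-1}$. It is tempting to use $\mF_l/\nu_l$ as the preconditioner, but along the large eigenvalues of $\mH$ the noise can be far larger than the quantity being estimated. In \eqref{eqn:P}, the root's inverse damps that noise, and the sum over $l$ restores the right weight to each part of the spectrum. The next lemma makes this precise.

\begin{lemma}\label{lem:table}
With probability at least $1-N^{-2}$, the table \eqref{eqn:table} is computed to negligible error in $\tO(D2^{J/2})$ rounds, the matrix $\hH_0$ satisfies \eqref{eqn:sandwich} with $\nu=\nu_0$, and
\begin{equation*}
\tfrac14\mH_{\nu_p}^{-1}\preceq\mP^{(p)}\preceq6\mH_{\nu_p}^{-1},\qquad 0\le p\le J .
\end{equation*}
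\end{lemma}

Up to logarithms, \eqref{eqn:J} places $\nu_J$ at the geometric mean of $\nu_0$ and $\epsilon$. Building the table and using it therefore cost about the same.

\begin{theorem}\label{thm:t}
On every connected graph, T-SAMD is order-optimal and uses
\begin{equation*}
\tO\Big(D\big(1+(m/T)^{1/8}\big)\Big)
\end{equation*}
communications rounds. Hence a communications ratio of $\tO\big(DT^{-1}(1+(m/T)^{1/8})\big)$ suffices.
\end{theorem}

\subsection{Discussion}
Since $(m/T)^{1/8}$ is polynomially smaller than both terms in Proposition~\ref{prop:span} when $T=m^\tau$ and $0<\tau<1$, the support restriction costs a polynomial factor throughout that range. T-SAMD avoids the restriction because the right-hand sides in \eqref{eqn:table} are raw features. The groups explore every part of the problem in parallel, before any gradient has pointed there.

The result also applies to empirical risk minimization. If nodes store all of their samples, Lemma~\ref{lem:solve} can be applied to the pooled sample matrix. With high probability, the network then obtains the pooled ridge regression solution with regularization $\epsilon$, to negligible error, in the same number of rounds. This is the quadratic case of the problem studied in~\cite{DANE,DiSCO,Lee}.

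We do not know how to iterate the construction. Every group has its own approximation to $\mH$, but the network has only one copy of the table. Applying that copy to many vectors at once is a general matrix product, which brings us to the second algorithm.

\section{Matrix-Multiplication Stochastic Approximation Mirror Descent}\label{sect:m}
When $m\ge T$, the roughly $\sqrt N$ features needed for a preconditioner of level $\epsilon$ amount to about one message per node or less. No node of bounded degree can collect them quickly, but a well-connected network can process them collectively.

\subsection{Description of M-SAMD}
The \emph{routing number} $\rt(\mathcal G)$ is the least number of steps in which every permutation of tokens, one per node, can be carried out by swapping tokens along a matching in each step. Clearly $D\le\rt(\mathcal G)$. Alon, Chung and Graham~\cite{ACG} proved that
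\begin{equation}\label{eqn:acg}
\rt(\mathcal G)=O\big(\log^2(m)/(1-\lambda_2)^2\big)
\end{equation}
for a regular graph whose normalized adjacency matrix has second-largest eigenvalue magnitude $\lambda_2$. By \emph{expanders} we mean regular graphs with $\lambda_2$ bounded away from one.

Call $w$ \emph{admissible} if $w\ge\log_qr$ for some real bilinear algorithm that multiplies $q\times q$ matrices with $r$ multiplications, $q\ge2$. The schoolbook method shows that $w=3$ is admissible, and so is every $w>\omega$. It is known that $\omega<2.372$~\cite{Alman}, and a recent preprint gives $\omega\le9/4$~\cite{OpenAI}. (The exponent is the same over $\mathbb{R}$ and $\mathbb{C}$.)

Fix an admissible $w$ and set
\begin{equation*}
U\triangleq\max\Big\{1,\frac{\sqrt N}{m^{2/w}}\Big\},\quad \nu_*\triangleq\epsilon U^{2/3},\quad k\triangleq\Big\lceil\frac{C_2\ell}{\nu_*}\Big\rceil .
\end{equation*}
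M-SAMD takes $k$ reserved features $\va_1,\dots,\va_k$, spread evenly over the nodes, as the rows of a matrix $\mA$. With $\hH_\mA\triangleq\mA^T\mA/k$, it computes
\begin{equation}\label{eqn:exact}
\vu_j(\nu)\triangleq(\hH_\mA+\nu\mI)^{-1}\va_j,\qquad 1\le j\le k .
\end{equation}
This time all entries of the table come from one matrix, and we have the exact identity
\begin{equation}\label{eqn:identity}
(\hH_\mA+\nu\mI)^{-1}=\frac1\nu\Big(\mI-\frac1k\sum_{j=1}^k\va_j\vu_j(\nu)^T\Big).
\end{equation}
The right side can be applied with one network sum. Algorithm~\ref{alg:m} gives the steps.

\begin{algorithm}[t]
\caption{Matrix-multiplication SAMD (M-SAMD)}\label{alg:m}
\begin{algorithmic}[1]
\State Store the rows of $\mA$, at most $\lceil k/m\rceil$ per node
\For{$\nu'=\nu_*,2\nu_*,4\nu_*,\dots$ with $\nu'\le1$}
\State Compute all $\vu_j(\nu')$ by distributed matrix products
\State Deliver $\vu_j(\nu')$ to the node that holds $\va_j$
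\State For $\nu'\le\nu<2\nu'$, let $\mP_\nu=(\hH_\mA+\nu'\mI)^{-1}$
\EndFor
\State Run Algorithm~\ref{alg:md}
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
The cost of the table has no polynomial dependence on $n$, because the amount of data and the size of a message grow together.

\begin{lemma}\label{lem:mm}
For any $n$ and any $\nu\in[\epsilon,1]$, the vectors \eqref{eqn:exact} can be computed to negligible error and delivered in
\begin{equation*}
\tO\big(\rt(\mathcal G)\,(1+k/m^{2/w})\big)
\end{equation*}
communications rounds.
\end{lemma}

\begin{theorem}\label{thm:m}
On every connected graph and for every admissible $w$, M-SAMD is order-optimal and uses
\begin{equation*}
\tO\bigg(\rt(\mathcal G)\bigg(1+\Big(\frac{\sqrt{mT}}{m^{2/w}}\Big)^{1/3}\bigg)\bigg)
\end{equation*}
communications rounds.
\end{theorem}

For fixed $T$ and $w\le3$, the polynomial factor in Theorem~\ref{thm:t} increases with $m$, while the one in Theorem~\ref{thm:m} decreases. Taking the better algorithm removes $m$ from the bound, apart from logarithms.

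\begin{corollary}\label{cor:main}
Let $w\le3$ be admissible. On expanders, order-optimal learning is possible with
\begin{equation*}
\rho=\tO\Big(\frac1T\min\Big\{T^{\frac{w-2}{16-w}},\ m^{\frac{w-2}{7w}}\Big\}\Big).
\end{equation*}
If $T\ge m$ or $T\le m^{4/w-1}$, then $\rho=\tO(1/T)$ suffices.
\end{corollary}

\subsection{Discussion}
With $w=3$, Corollary~\ref{cor:main} gives $\rho=\tO(T^{-12/13})$, and $\rho=\tO(1/T)$ for $T\le m^{1/3}$. The latter range is exactly the one that \eqref{eqn:nb} excludes. With $w=2.372$, these become $\tO(T^{-0.97})$ and $T\le m^{0.68}$. Using~\cite{OpenAI}, the exponents approach $-54/55$ and $7/9$. In every case $\rho\to0$ as $T\to\infty$, provided $\log(mn)\le T^c$ for a small constant $c>0$.

When $T\le m^{4/w-1}$, M-SAMD is also a streaming algorithm in the strict sense. Each node holds only $\tO(n)$ data-dependent numbers at any time, and it computes at most one gradient per sample. Its communications ratio matches \eqref{eqn:trivial} up to logarithms.

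Finally, the corollary limits what lower bounds can hope to show. Suppose that order-optimal regression on some family of expanders required $m^{\delta}$ rounds, with $\delta>0$ and with $n$ and $T$ polynomial in $m$. Then $\delta\le(\omega-2)/(7\omega)$, that is,
\begin{equation*}
\omega\ge\frac{2}{1-7\delta}>2 .
\end{equation*}
Extending Proposition~\ref{prop:span} to all algorithms on expanders, with any positive exponent, would therefore disprove the conjecture that $\omega=2$.

\section{Example: Logistic Regression}\label{sect:example}
Let $\xi=(\va,y)$ with $\norm{\va}\le1$ and $y\in\{-1,1\}$, and let
\begin{equation*}
\phi(\vx,\xi)=\log\big(1+\exp(-y\ip{\va}{\vx})\big).
\end{equation*}
On $[-1,1]$, the second derivative of the logistic loss lies between $0.19$ and $0.25$. Our assumptions thus hold with $\mu=0.19$ and $L=\sigma=1$, for every distribution of $\xi$. We specialize the guarantees to the three graph families simulated in~\cite{NB}.

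\subsection{Fully Connected and Erd\H{o}s--R\'enyi Graphs}
These graphs have constant diameter and a node of degree $\Omega(m)$; for Erd\H{o}s--R\'enyi graphs with constant edge probability, this holds with high probability. They are an easy case. If $T\le m$, such a node can collect $C_2\ell/\epsilon$ features in $\tO(1)$ rounds and form a preconditioner of level $\epsilon$ by itself. If $T\ge m$, Theorem~\ref{thm:t} applies. Hence $\rho=\tO(1/T)$ suffices throughout.

\subsection{Expander Graphs}
On expanders of bounded degree, no node can play that role. Table~\ref{tab:rounds} compares the numbers of rounds. Its first two columns are the regimes simulated in~\cite{NB}, and polylogarithmically many rounds suffice in both. In the third column, support-respecting methods already need links about as fast as the streams. In the fourth, they need much faster links, while M-SAMD still sends only $\tO(1)$ messages over each link.

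\begin{table}[t]
\centering
\caption{Communications rounds on expanders, up to logarithms. A dash marks a regime that \eqref{eqn:nb} does not cover.}\label{tab:rounds}
\begin{tabular}{lcccc}
\hline
Stream length $T$ & $m$ & $m^{1/2}$ & $m^{1/5}$ & $\tO(1)$\\
\hline
AD-SAMD~\cite{NB} & $m^{1/2}$ & $m^{3/8}$ & -- & --\\
Lower bound of Prop.~\ref{prop:span} & $1$ & $m^{1/8}$ & $m^{1/5}$ & $m^{1/6}$\\
T-SAMD & $1$ & $m^{1/16}$ & $m^{1/10}$ & $m^{1/8}$\\
M-SAMD, $w=3$ & $m^{1/9}$ & $m^{1/36}$ & $1$ & $1$\\
M-SAMD, $w=2.372$ & $m^{0.053}$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sect:conclusion}
We have shown that regression on expanders can be order-optimal at a communications ratio that depends on the number of nodes only through logarithms. The polynomial dependence in earlier methods comes from following gradients one step at a time. A large network has enough spare data and links to learn the inverse of the curvature in advance.

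Two limitations remain. First, we have not determined the optimal exponent for $m^{4/\omega-1}<T<m$, unless $\omega=2$. Second, the results rest on the curvature condition \eqref{eqn:curv} and a Euclidean constraint. They do not cover general convex or composite objectives, and for logistic regression the ratio $L/\mu$ grows exponentially with the radius of $X$. It would also be of interest to know whether the exponent $1/8$ is optimal on trees, where the routing used by M-SAMD is not available.

\appendix
\subsection{Proof of Proposition~\ref{prop:span}}
We may assume that $R\le N$. Let $h=\lceil4\log_2N\rceil$, $K=(R+1)h$ and $n=K\lceil2T/K\rceil$, so that $2T\le n\le2T+K$. Index the coordinates by $(i,j)$ with $i\le n/K$ and $j\le K$. A sample has a uniformly random type $(i,j)$. For $j=1$ it is $\va=\ve_{i,1}/\sqrt2$, $y=1/\sqrt{2n}$. For $j>1$ it is $\va=(\ve_{i,j}-\ve_{i,j-1})/\sqrt2$, $y=0$. With the loss $\frac12(\ip{\va}{\vx}-y)^2$ and the convention $x_{i,0}=1/\sqrt n$,
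\begin{equation*}
\psi(\vx)=\frac1{4n}\sum_{i,j}(x_{i,j}-x_{i,j-1})^2 .
\end{equation*}
This vanishes at $\mathbf 1/\sqrt n\in X$. If $x_{i,K}=0$ for all $i$, the Cauchy--Schwarz inequality gives $\psi(\vx)\ge1/(4nK^2)$.

A node holds $h$ specified types with probability at most $(T/n)^h\le N^{-4}$. Since $N$ is large, $mn\le N^4/2$. So with probability at least $1/2$, no node holds $h$ consecutive types $(i,j+1),\dots,(i,j+h)$.

For $j>1$, the gradient of type $(i,j)$ vanishes unless $x_{i,j-1}$ or $x_{i,j}$ is nonzero. On the event above, the largest index $j$ of a nonzero coordinate anywhere in the network thus grows by less than $h$ in each of the $R+1$ phases of local computation. It never reaches $K$, so the expected gap is at least $1/(8(2T+K)K^2)$. Order optimality forces $K^2T=\Omega(\sqrt N)$ or $K^3=\Omega(\sqrt N)$, which is the first claim. If $R\le T$, either alternative gives $\sqrt{mT}=\tO(T^3)$, which is the second.

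\subsection{Proof of Lemma~\ref{lem:conc}}
Let $\tilde\va_j=\mH_\nu^{-1/2}\va_j$ and $\mZ_j=\tilde\va_j\tilde\va_j^T-E[\tilde\va_j\tilde\va_j^T]$. We have $\norm{\tilde\va_j}^2\le1/\nu$ and $E[\tilde\va_j\tilde\va_j^T]\preceq\mI$. Hence $\norm{\mZ_j}\le1/\nu$ and $E[\mZ_j^2]\preceq\mI/\nu$. The matrices $\mQ_j\mZ_j$ are independent and centered, with norm at most $2/\nu$. Both $E[\mQ_j\mZ_j^2\mQ_j^T]$ and $E[\mZ_j\mQ_j^T\mQ_j\mZ_j]$ are at most $4\mI/\nu$. The matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp} gives
\begin{equation*}
\Pr\Big(\Big\|\frac1k\sum_j\mQ_j\mZ_j\Big\|\ge t\Big)\le2n\exp\Big(-\frac{k\nu t^2}{8+4t/3}\Big).
\end{equation*}
For $t=16\sqrt{\ell/(k\nu)}\le16$, the right side is at most $2ne^{-8\ell}\le N^{-5}$. Taking $\mQ_j=\mI$ and $k\ge C_2\ell/\nu$ yields $-\frac12\mH_\nu\preceq\hH-\mH\preceq\frac12\mH_\nu$, which implies \eqref{eqn:sandwich}.

\subsection{Proof of Lemma~\ref{lem:solve}}
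Let the interval be $[\alpha,K\alpha]$, enlarged if necessary so that $K>1$. Set $\theta=(\sqrt K-1)/(\sqrt K+1)$ and $\gamma=(1-\theta)^2/\alpha$. From $\vy_{-1}=\vy_0=\mathbf0$, run the heavy-ball iteration~\cite{Polyak}
\begin{equation*}
\vy_{t+1}=\vy_t+\gamma\mP(\vc-\mB\vy_t)+\theta^2(\vy_t-\vy_{t-1}).
\end{equation*}
Expand $\mP^{-1/2}(\vy_t-\mB^{-1}\vc)$ in an orthonormal eigenbasis of $\gamma\mP^{1/2}\mB\mP^{1/2}$, whose eigenvalues lie in $[(1-\theta)^2,(1+\theta)^2]$. Each coordinate obeys
\begin{equation*}
e_{t+1}=2\theta z\,e_t-\theta^2e_{t-1}+f_t
\end{equation*}
for some $|z|\le1$, where $f_t$ is the numerical error of step $t$.

The impulse response of this recursion is $\theta^t$ times the Chebyshev polynomial of the second kind of degree $t$, evaluated at $z$. Its magnitude is at most $(t+1)\theta^t$. The initial error is therefore multiplied by at most $(2t+1)\theta^t$, which is negligible after $O(\sqrt K\ell)$ steps. The numerical errors are amplified in total by at most $(1-\theta)^{-2}\le K$. Changing basis costs a factor $N^{O(1)}$, and the same bounds show that all iterates have norm $N^{O(1)}$.

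\subsection{Proof of Lemma~\ref{lem:outer}}
All iteration counts and word lengths are fixed in advance, and the root replaces any search point outside $X$ by $\mathbf0$. The final gap is then always at most $2\sigma$. So we may ignore an event of probability $2N^{-2}$ and condition on reserved samples for which \eqref{eqn:precond} holds and $\hH$ satisfies \eqref{eqn:sandwich} with $\nu=\epsilon$.

\emph{Cost of the prox mapping.} Up to an additive constant, $q_s/(4L)$ equals $q(\vx)=\frac12\norm{\vx}_\mM^2-\ip{\vc}{\vx}$, where $\vc=\mM\vx(s)-\vh(s)/(4L)$. We have $\norm{\vc}\le\bar c\triangleq3+\sigma$, and a negligible error in $\vc$ changes $q$ negligibly on $X$. For $\tau\in[0,2\bar c]$, let $\vx_\tau=(\mM+\tau\mI)^{-1}\vc$ and $\nu=\epsilon+\tau$.

If $\nu>1$, then $\mM+\tau\mI$ has condition number at most $2$. Otherwise let $\bar\nu=\max\{\nu,\nu_*\}$. Since $(\epsilon/\nu_*)\mH_{\bar\nu}\preceq\mH_\nu\preceq\mH_{\bar\nu}$, the eigenvalues of $\mP_{\bar\nu}(\mM+\tau\mI)$ lie in $[\epsilon/(8\nu_*),18]$. In either case, Lemma~\ref{lem:solve} produces $\tilde\vx_\tau$ negligibly far from $\vx_\tau$ using $\tO(\sqrt{\nu_*/\epsilon})$ network sums.

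If $\norm{\tilde\vx_0}\le1$, return $\tilde\vx_0$. Otherwise bisect $[0,2\bar c]$, maintaining endpoints with $\|\tilde\vx_{\tau_-}\|>1\ge\|\tilde\vx_{\tau_+}\|$, and return $\tilde\vx_{\tau_+}$. The invariant holds initially because $\norm{\vx_{2\bar c}}\le1/2$. The map $\tau\mapsto\vx_\tau$ is $(\bar c/\epsilon^2)$-Lipschitz, so after $O(\ell)$ bisections $\|\vx_{\tau_+}\|$ is negligibly far from one. Because $\vx_\tau$ minimizes $q+\frac\tau2\norm{\cdot}^2$ over $\mathbb{R}^n$,
\begin{equation*}
q(\vx_\tau)-\min_Xq\le\tfrac\tau2\big(1-\norm{\vx_\tau}^2\big).
\end{equation*}
In both cases the returned point is feasible and negligibly suboptimal. As $S=O(\ell)$, the bound on $R$ follows.

\emph{Accuracy.} Let $f=\psi+\frac\epsilon2\norm{\cdot}^2$, let $\vx^\circ$ minimize $f$ on $X$, and let $\Delta_s=f(\vx(s))-f(\vx^\circ)$. By \eqref{eqn:curv} and \eqref{eqn:sandwich},
\begin{multline}\label{eqn:rel}
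\tfrac\mu4\norm{\vy-\vx}_\mM^2\le f(\vy)-f(\vx)-\ip{\nabla f(\vx)}{\vy-\vx}\\ \le L\norm{\vy-\vx}_\mM^2 .
\end{multline}
Given the past, $\vz=\vh(s)-\nabla f(\vx(s))$ has mean zero, and $E[\norm{\vz}_{\mM^{-1}}^2]\le\sigma^2/(\epsilon mb_s)$. The upper bound in \eqref{eqn:rel} and Young's inequality give
\begin{equation*}
\Delta_{s+1}\le\Delta_s+q_s(\vx(s+1))+\norm{\vz}_{\mM^{-1}}^2/(4L).
\end{equation*}
The point $\vy=\vx(s)+\beta(\vx^\circ-\vx(s))$ lies in $X$, so $q_s(\vx(s+1))\le q_s(\vy)+1/N$. By the lower bound in \eqref{eqn:rel}, the conditional mean of $q_s(\vy)$ is at most
\begin{equation*}
-\beta\Delta_s+\big(2L\beta^2-\tfrac{\beta\mu}4\big)\norm{\vx^\circ-\vx(s)}_\mM^2=-\beta\Delta_s .
\end{equation*}
Therefore
\begin{equation*}
E[\Delta_{s+1}]\le(1-\beta)E[\Delta_s]+\frac{\sigma^2}{4L\epsilon mb_s}+\frac1N .
\end{equation*}
Since $1-\beta\le(1-\beta/2)^2$, the choice of $b_s$ gives $\sum_s(1-\beta)^{S-s}/b_s\le32/(\beta^2T)$. Also $\Delta_1\le\sigma$ and $(1-\beta)^S\le1/N$. Hence
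\begin{equation*}
E[\Delta_{S+1}]\le\frac{\sigma+1/\beta}{N}+\frac{8\sigma^2}{L\beta^2\epsilon N}=O(\epsilon).
\end{equation*}
Finally, $\psi(\vx(S+1))-\psi^*\le\Delta_{S+1}+\epsilon/2$, which proves \eqref{eqn:goal}.

\emph{Timing.} The reserved samples and the mini-batches occupy at most $T/4+1+T/8+S$ data-acquisition rounds. Communication takes place in $S+1$ pauses, which occupy at most $R/\rho+S+1\le T/4+S+1$ more. The total is at most $T$ because $T\ge C_0\ell^2$.

\subsection{Proof of Lemma~\ref{lem:table}}
If $J=0$, the claim follows from \eqref{eqn:sandwich}. Let $J\ge1$. Then $m\ge T$, so both the number $k$ of groups and the number $gT_0$ of features in a group are at least $\sqrt N/8$. Define
\begin{equation*}
\eta_l\triangleq C_1\sqrt{8\ell\epsilon/\nu_l}.
\end{equation*}
We have $2^l\eta_l^2=8C_1^2\ell\epsilon\nu_0/\nu_l^2$. Summing this geometric series and using \eqref{eqn:J},
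\begin{equation}\label{eqn:eta}
9\sum_{l=1}^J2^l\eta_l^2\le\frac{96C_1^2}{C_3}=\frac1{16}.
\end{equation}
In particular $\eta_l\le1/2$, so the sample size condition of Lemma~\ref{lem:conc} holds at every level. We apply that lemma $O(m\log N)$ times, for a total failure probability below $N^{-2}$.

\emph{The sampled systems.} First, the sample matrices of the root and of each leader satisfy \eqref{eqn:sandwich} with $\nu=\nu_0$. Next fix $l\ge1$, write $\mB=\mH_{\nu_l}$, and let
\begin{equation*}
\mQ_j\triangleq\mB^{1/2}(\hH_j+\nu_l\mI)^{-1}\mB^{1/2}.
\end{equation*}
Lemma~\ref{lem:conc} gives $\|\mQ_j^{-1}-\mI\|\le\eta_l$ for every $j$. Hence $\norm{\mQ_j-\mI}\le2\eta_l$ and $\norm{\mQ_j}\le2$.

\emph{Cost.} Each group lies on its own segment of the depth-first tour of the spanning tree. The edges of that segment form a subtree of diameter at most $2D$. The tour uses each edge twice, so each edge belongs to at most two of these subtrees. All groups can therefore multiply vectors by their matrices $\hH_j$ simultaneously, in $\tO(D)$ rounds.

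Each leader preconditions $\hH_j+\nu_l\mI$ by the inverse of its own sample matrix shifted by $\nu_0\mI$. Since $2^{-l}\mH_{\nu_0}\preceq\mH_{\nu_l}\preceq\mH_{\nu_0}$, the preconditioned eigenvalues lie in $[2^{-l}/3,3]$. By Lemma~\ref{lem:solve}, the whole table takes $\tO(D2^{J/2})$ rounds.

\emph{Structure of the noise.} The vectors $\va_j$ are independent of the stored features. We may thus condition on the $\mQ_j$ and apply Lemma~\ref{lem:conc} again. Let $\tilde\va_j=\mB^{-1/2}\va_j$, so that $E[\tilde\va_j\tilde\va_j^T]=\mI-\nu_l\mB^{-1}$ has norm at most one. Together with $\norm{\mQ_j-\mI}\le2\eta_l$, the lemma gives
\begin{equation*}
\Big\|\frac1k\sum_j\mQ_j\tilde\va_j\tilde\va_j^T-(\mI-\nu_l\mB^{-1})\Big\|\le3\eta_l .
\end{equation*}
By \eqref{eqn:table} and \eqref{eqn:F},
\begin{equation*}
\mB^{1/2}\mF_l^T\mB^{-1/2}=\mI-\frac1k\sum_j\mQ_j\tilde\va_j\tilde\va_j^T .
\end{equation*}
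Transposing, we obtain
\begin{equation}\label{eqn:noise}
\mF_l=\nu_l\mH_{\nu_l}^{-1}+\mH_{\nu_l}^{1/2}\mE_l\mH_{\nu_l}^{-1/2},\qquad\norm{\mE_l}\le3\eta_l .
\end{equation}

\emph{Summing over levels.} Fix $p\le J$ and a vector $\vy$ with $\vy^T\mH_{\nu_p}^{-1}\vy=1$. Stack the vectors $2^{l/2}\mH_{\nu_0}^{-1/2}\mF_l\vy$, $0\le l\le p$, into one vector $\vz$. By \eqref{eqn:sandwich} for the root,
\begin{equation}\label{eqn:Pz}
\tfrac23\norm{\vz}^2\le\vy^T\mP^{(p)}\vy\le2\norm{\vz}^2 .
\end{equation}
Split $\vz=\vz'+\vz''$ according to the two terms of \eqref{eqn:noise}, assigning the block $l=0$ to $\vz'$. We have $\|\mH_{\nu_0}^{-1/2}\mH_{\nu_l}^{1/2}\|\le1$ and $\|\mH_{\nu_l}^{-1/2}\vy\|\le1$ for $l\le p$. Hence \eqref{eqn:eta} gives $\norm{\vz''}\le1/4$.

For the main term, $\norm{\vz'}^2=\vy^T\chi(\mH)\vy$, where
\begin{equation*}
\chi(h)=\frac1{h+\nu_0}\bigg(1+\nu_0\sum_{l=1}^p\frac{\nu_l}{(h+\nu_l)^2}\bigg).
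\end{equation*}
For $h\ge0$, the $l$th summand is between one and two times
\begin{equation*}
\frac{\nu_l}{(h+\nu_l)(h+2\nu_l)}=\frac1{h+\nu_l}-\frac1{h+\nu_{l-1}},
\end{equation*}
and these differences telescope. Put $\alpha=(h+\nu_p)/(h+\nu_0)$ and $t=\nu_0/(h+\nu_0)$, so that $0\le1-\alpha\le t\le1$. Then
\begin{equation*}
\alpha+t(1-\alpha)\le(h+\nu_p)\chi(h)\le\alpha+2t(1-\alpha).
\end{equation*}
The left side is at least $\alpha+(1-\alpha)^2\ge3/4$, and the right side is at most $2$. Thus $3/4\le\norm{\vz'}^2\le2$, and
\begin{equation*}
\sqrt{3/4}-1/4\le\norm{\vz}\le\sqrt2+1/4 .
\end{equation*}
Substituting into \eqref{eqn:Pz} gives $1/4\le\vy^T\mP^{(p)}\vy\le6$.

\subsection{Proof of Theorem~\ref{thm:t}}
Work on the event of Lemma~\ref{lem:table}. For $\nu>\nu_0$, \eqref{eqn:precond} follows from \eqref{eqn:sandwich}. For $\nu_p\le\nu<2\nu_p$, it follows from the lemma and $\mH_\nu^{-1}\preceq\mH_{\nu_p}^{-1}\preceq2\mH_\nu^{-1}$. Applying $\mP^{(p)}$ takes $2p=O(\ell)$ network sums. All factors in \eqref{eqn:P} have norm $N^{O(1)}$, so negligible errors in the table cause negligible errors in the result. We thus have a preconditioner of level $\nu_*=\max\{\nu_J,\epsilon\}$.

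The definition of $J$ gives $\nu_J^2<4C_3\ell\nu_0\epsilon$, including when $J=0$. If $J\ge1$, it also gives $2^J=\nu_0/\nu_J\le\sqrt{\nu_0/\epsilon}$. Therefore both $2^{J/2}$ and $\sqrt{\nu_*/\epsilon}$ are $\tO(1+(\nu_0/\epsilon)^{1/4})$. Since $\nu_0/\epsilon=O(\ell\sqrt{m/T})$, Lemma~\ref{lem:outer} completes the proof.

\subsection{Proof of Lemma~\ref{lem:mm}}
\emph{Routing.} An \emph{exchange of load $h$} is a pattern, fixed in advance, in which every node sends at most $h$ numbers to arbitrary nodes and receives at most $h$. By K\H{o}nig's edge-coloring theorem, it splits into $h$ partial permutations. A vector has room for one number from each of $n$ permutations, so the exchange takes $\tO(\rt(\mathcal G)\lceil h/n\rceil)$ rounds. It suffices to compute the table with $\tO(1)$ exchanges of load $O(n+kn/m^{2/w})$.

\emph{Products.} We claim that $t$ products of $d\times d$ matrices, with entries spread evenly over the nodes, can be computed with $O(\ell)$ exchanges of load
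\begin{equation}\label{eqn:load}
O\big(1+td^2/m^{2/w}\big).
\end{equation}
The scheme is that of~\cite{McColl,Censor}. We may take $w=\log_qr$, where $r\ge q^2$, and pad with zeros so that $d=q^I$. Unroll the bilinear recursion to depth $j=\min\{I,\lfloor\log_rm\rfloor\}$.

At depth $i$ there are $2tr^i(d/q^i)^2$ numbers, a count that is nondecreasing in $i$. Each is a linear combination of at most $q^2$ numbers from depth $i-1$, and each is used at most $r$ times at depth $i+1$. We spread every layer evenly over the nodes. At depth $j$, we assign the $tr^j$ remaining products evenly to the nodes, which compute them locally. The results are combined through the same layers in reverse order. Each of these steps is an exchange of load
\begin{equation*}
O\big(\lceil tr^j/m\rceil(d/q^j)^2\big).
\end{equation*}
If $j=I$, then $d^w\le m$, and the load is $O(1+td^w/m)$. This is within \eqref{eqn:load} because $x\le x^{2/w}$ for $0\le x\le1$. If $j<I$, then $q^j\ge m^{1/w}/q$ and $\lceil tr^j/m\rceil\le t$, which again gives \eqref{eqn:load}.

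Adding $t$ matrices of side $d$, or making $t$ copies of one, takes $O(\log t)$ pairwise steps whose loads are also within \eqref{eqn:load}.

\emph{Inversion.} The vectors \eqref{eqn:exact} are the rows of
\begin{equation*}
\mA\big(\tfrac1k\mA^T\mA+\nu\mI\big)^{-1}=\big(\tfrac1k\mA\mA^T+\nu\mI\big)^{-1}\mA .
\end{equation*}
Let $d=\min\{k,n\}$, and let $\mG$ be whichever of $\mA^T\mA/k$ and $\mA\mA^T/k$ has side $d$. Cut $\mA$, padded with zeros, into $t=\lceil\max\{k,n\}/d\rceil$ square blocks, so that $td^2\le2kn$. Then $\mG$ is a sum of $t$ products of blocks.

Since $\mathbf0\preceq\mG\preceq\mI$, the matrix $\mZ=\mI-(\mG+\nu\mI)/2$ satisfies $\mathbf0\preceq\mZ\preceq(1-\nu/2)\mI$, and
\begin{equation*}
(\mG+\nu\mI)^{-1}=\frac12\prod_{i\ge0}\big(\mI+\mZ^{2^i}\big).
\end{equation*}
Truncating after $O(\ell)$ factors leaves negligible error, and repeated squaring computes the truncated product with $O(\ell)$ multiplications. Finally, make $t$ copies of the inverse and multiply them with the blocks of $\mA$. By \eqref{eqn:load}, all of these exchanges have load $O(1+kn/m^{2/w})$. Spreading the rows at the start and returning them at the end has load $O(n\lceil k/m\rceil)$. Both are within the required bound.

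\emph{Precision.} A product has $O(\ell)$ linear layers with constant coefficients and one layer of local multiplications. On inputs of magnitude $(nN)^{O(1)}$, its intermediate values and its amplification of errors are therefore $(nN)^{O(1)}$. We chain $O(\ell)$ products, all of whose exact inputs have magnitude $O(1/\nu)$. Errors grow by at most $e^{O(\ell^2)}$ in total, so $O(\ell^2)$ bits per number suffice.

\subsection{Proof of Theorem~\ref{thm:m}}
Since $1\le U\le\sqrt N$, we have $\epsilon\le\nu_*\le1$. The $k$ features can thus be chosen among those kept for $\hH$. With probability at least $1-N^{-5}$, the matrix $\hH_\mA$ satisfies \eqref{eqn:sandwich} with $\nu=\nu_*$. The matrices in Algorithm~\ref{alg:m} then obey $\frac23\mH_\nu^{-1}\preceq\mP_\nu\preceq4\mH_\nu^{-1}$, and by \eqref{eqn:identity} they form a preconditioner of level $\nu_*$.

We have $k/m^{2/w}=\tO(U^{1/3})$, so by Lemma~\ref{lem:mm} the $O(\ell)$ tables cost $\tO(\rt(\mathcal G)U^{1/3})$ rounds. Also $\sqrt{\nu_*/\epsilon}=U^{1/3}$ and $D\le\rt(\mathcal G)$. The theorem follows from Lemma~\ref{lem:outer}.

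\subsection{Proof of Corollary~\ref{cor:main}}
By \eqref{eqn:acg}, $D\le\rt(\mathcal G)=\tO(1)$. Let $\zeta=\sqrt{m/T}$ and $c=1-2/w\in[0,1/3]$. By Theorems~\ref{thm:t} and~\ref{thm:m}, $\tO(1+\min\{R_1,R_2\})$ rounds suffice, where
\begin{equation*}
R_1=\zeta^{1/4},\qquad R_2=(m^c/\zeta)^{1/3}=\big(T^c\zeta^{2c-1}\big)^{1/3}.
\end{equation*}
We have $R_1\le1$ if $T\ge m$, and $R_2\le1$ if $T\le m^{4/w-1}$.

In general, $\min\{R_1,R_2\}\le R_1^{1-\theta}R_2^\theta$ for every $\theta\in[0,1]$. The choice $\theta=3/7$ cancels $\zeta$ in the first expression for $R_2$ and gives $m^{c/7}=m^{(w-2)/(7w)}$. The choice $\theta=3/(7-8c)$ cancels $\zeta$ in the second and gives $T^{c/(7-8c)}=T^{(w-2)/(16-w)}$. Lemma~\ref{lem:outer} converts these round counts into the stated communications ratios.

\end{document}
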